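# The Operation Loss of Information-Maximizing Representations for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representations for classification are commonly chosen by maximizing mutual information with the label (infomax) under a size constraint. We determine what this choice costs in probability of error. For $M$ classes, $k\ge M$ cells and Bayes error at most $\delta$, we find the worst-case excess error of the infomax quantizer up to absolute constants, uniformly in $(M,k,\delta)$. Infomax is within a constant factor of the Bayes error once $k$ is of order $M\sqrt{\log(e/\delta)}$, and no smaller order suffices. Further progress is exponentially expensive. Over all models, the worst excess error is of order $k^{-(M+1)/(M(M-1))}$, although $M$ cells suffice to attain the Bayes error. We also find a threshold at Bayes accuracy one half. Above it, infomax keeps an accuracy bounded away from zero, independently of $M$. Below it, the accuracy of infomax can vanish for any $k=e^{o(M)}$.

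## I. Introduction

A lossy description $U$ of an observation $X$ can be judged in two ways when the goal is to predict a label $Y\in\{1,\dots,M\}$. Its *information loss* is $I(X;Y)-I(U;Y)$. Its *operation loss* is the increase in the minimum probability of error (MPE). Learning algorithms usually optimize the first and are evaluated on the second.

Silva, Tobar, Vicuña and Cordova [1] proved that the operation loss vanishes whenever the weak information loss $I(\tilde U;Y|U)$ does, where $\tilde U$ is the Bayes decision. They concluded that information sufficiency is a sound but conservative design goal. Their experiments show that, at a finite size, the two losses can rank representations differently.

A learner always works at a finite size, and can at best find the most informative representation of that size. This leads to the question studied here: **how well does the most informative $k$-cell representation classify?** For $k\ge M$, the Bayes decision is itself a feasible representation. Any operation loss is then caused entirely by the choice of criterion.

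### A. Contributions

Theorem 1 shows that the infomax error is at most $8+o(1)$ times the Bayes error $\delta$ when $k/(M\sqrt{\log(e/\delta)})\to\infty$. The factor does not depend on the number of classes, and the information loss is not assumed to be small.

Theorem 2, the main result, gives matching upper and lower bounds on the worst-case operation loss for all $k\ge M\ge2$ and all $\delta$. The upper bound also covers approximate maximizers.

Theorem 3 locates the point at which infomax can fail completely, namely Bayes accuracy $1/2$. It also shows that the factor $8$ cannot be lowered below $2$.

### B. Related Work

The relations between equivocation and error probability [2], [3] apply to arbitrary representations and make no use of optimality. Frénay et al. [4] document failures of mutual information in feature selection. Nguyen et al. [5] and Duchi et al. [6] characterize the losses that select the same quantizers as the 0–1 loss, and the logarithmic loss is not among them. More recently, Sevetlidis [7] studied exact Bayes sufficiency, and Tang and Han [8] showed that the information bottleneck need not optimize the error exponent.

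The *information* loss of infomax quantizers is much better understood. For fixed $M$, its worst-case order is $k^{-2/(M-1)}$, by Kartowsky and Tal [9] and Tal [10]. Bhatt et al. [11] study the fraction of information retained. Nguyen, Le and Nguyen [12] treat the direction opposite to ours, bounding the impurity of the minimum-error partition. To our knowledge, the best bounds on our question that follow from earlier work are those in Section III-A.

We borrow several techniques. Lemma 1 adapts the merging argument of [9] to make it sensitive to the probability of error. Comparing the gain from an added cell with the cost of a removed one is familiar in quantization theory [13], and a related argument appears in [14]. Geometrically spaced posteriors were used for lower bounds in [11]. The main new tool is the pooling construction of Lemma 2.

### C. Organization

Sections II and III set up the problem and state two tools. Section IV presents the main results, and Section V the threshold at one half. Section VI discusses consequences. The theorems are proved in Section VII, and the supporting lemmas in the appendices.

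## II. Preliminaries

Let $(X,Y)\sim\mu_{X,Y}$ on $\mathbb R^d\times\{1,\dots,M\}$, with $M\ge2$. Classes of probability zero are allowed. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. The point mass at label $v$ is $\mathbf e_v$.

Write $p_x=\mu_{Y|X}(\cdot|x)$ and $a(x)=\max_y p_x(y)$. Let $\tilde r(x)$ be the smallest maximizing label, and let $\tilde U=\tilde r(X)$. The Bayes error is $\ell(X)=\mathbb E[1-a(X)]$.

### A. Finite-Size Representations

A *quantizer* is a finite-valued variable $U=\eta(X)$. Its *cells* are its values of positive probability. Cell $u$ has weight $w_u$, posterior $q_u$, a most likely label $y_u$, and error rate $s_u=1-q_u(y_u)$. The MPE of $U$ is $\ell(U)=\sum_u w_us_u$.

### B. The Two Losses

With the regret $\rho(x)=a(x)-p_x(y_{\eta(x)})$, the losses are
$$\mathrm{IL}(U)=I(X;Y)-I(U;Y)=\mathbb E\,D(p_X\|q_U),\qquad \mathrm{OL}(U)=\ell(U)-\ell(X)=\mathbb E\,\rho(X).$$
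We use the standard bounds
$$\max\Big\{\tfrac12\|p-q\|_1^2,\ \|\sqrt p-\sqrt q\|_2^2\Big\}\le D(p\|q)\le\sum_y\frac{(p(y)-q(y))^2}{q(y)}.\tag{1}$$
Let $u=\eta(x)$. Since $q_u(y_u)\ge q_u(\tilde r(x))$, the regret is at most the sum of $|p_x-q_u|$ over these two labels. Hence
$$\rho(x)^2\le2\|p_x-q_u\|_2^2\qquad\text{and}\qquad\rho(x)^2\le 2D(p_x\|q_u).\tag{2}$$

Merging two cells with weights and posteriors $(w,p)$ and $(w',p')$ lowers the mutual information by the *merge cost*
$$J=\min_c\,[\,wD(p\|c)+w'D(p'\|c)\,]\le(w+w')\log2 .$$
The minimum is over probability vectors and is attained at the weighted mean. By (1),
$$J\ge\tfrac14\min(w,w')\,\|p-p'\|_1^2,\qquad J\ge\tfrac12\min(w,w')\,\|\sqrt p-\sqrt{p'}\|_2^2.\tag{3}$$

Finally, let $V$ be a second quantizer whose cells carry sub-probability vectors, called *codewords*. If $x$ receives the codeword $c$, its *gain* is
$$G(x)=\sum_yp_x(y)\log\frac{c(y)}{q_{\eta(x)}(y)}.$$
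This is well defined almost surely, because $p_X\ll q_U$ almost surely. Gibbs' inequality gives
$$I(V;Y)-I(U;Y)\ge\mathbb E\,G(X).\tag{4}$$

## III. Formalization and Basic Results

**Definition 1.** Let $I_k$ be the supremum of $I(U;Y)$ over quantizers with at most $k$ cells. The *gap* of such a quantizer is $\gamma=I_k-I(U;Y)$. It is *$k$-infomax* if $\gamma=0$.

Throughout, $k\ge M$ and $\delta\in(0,1]$. Define $L=\log(e/\delta)$ and
$$\kappa(n)=\begin{cases}L/n^2,&n\le L,\\[2pt] n^{-1}(L/n)^{2/(M-1)},&n>L,\end{cases}\qquad\qquad \Phi=\frac{M^2L}{k^2}+\kappa(k)^{1/M}.\tag{5}$$
The function $\kappa$ is decreasing. We abbreviate $\kappa(k)$ to $\kappa$.

### A. Preliminary Analysis

Let $U$ be $k$-infomax. Since $\tilde U$ is feasible, Fano's inequality gives
$$\ell(U)\le H(Y|U)\le H(Y|\tilde U)\le\ell(X)\log\frac{eM}{\ell(X)}.\tag{6}$$
For $k\ge2M$, combining (2) with the information-loss bound of [9] gives
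$$\mathrm{OL}(U)\le CM^{3/2}k^{-1/(M-1)}.\tag{7}$$
We will remove the logarithm from (6), and improve both the exponent and the prefactor in (7).

### B. Removing and Adding Cells

The first tool bounds the value of extra cells.

**Lemma 1 (price of a cell).** Let $k\ge2M$ and $A\ge1$. If $V$ has at most $k+m$ cells and $\ell(V)\le A\delta$, then
$$I(V;Y)-I_k\le CA\,m\,\delta\,\min\Big\{\frac1k+\frac{ML}{k^2},\ M^2\kappa\Big\}.$$

The natural way to repair a poor quantizer $U$ is to pass to $(U,\tilde U)$. This gains exactly the weak information loss of [1], but it can require $kM$ cells. The second tool pools cells of $(U,\tilde U)$ that share a Bayes decision, and pays for the pooling only when that decision is wrong.

**Lemma 2 (pooling).** Let $\mathcal S$ be a set of pairs $(u,v)$, each consisting of a cell of $U$ and a label. Let $T\ge1$ and $0<\varepsilon\le1/2$. One can assign codewords to these pairs, using at most
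$$M+\frac1T\sum_{(u,v)\in\mathcal S}q_u(v)$$
codewords, with two properties. Each codeword serves a single label $v$. Almost every $x$ with $(\eta(x),\tilde r(x))=(u,v)\in\mathcal S$ has gain
$$G(x)\ge a(x)\log\frac{1-\varepsilon}{q_u(v)}+(1-a(x))\log\frac{\varepsilon\,q_u(v)}{T+1}.\tag{8}$$

The coefficient of $\log(1/q_u(v))$ in (8) is $2a(x)-1$. This is the source of the threshold at one half.

## IV. The Operation Loss of Infomax

### A. A Constant-Factor Guarantee

**Theorem 1.** Let $\ell(X)\le\delta$ and $k\ge M$. Every quantizer $U$ with at most $k$ cells and gap $\gamma$ satisfies
$$\ell(U)\le8\,\ell(X)+2\gamma+C\delta\Big(\frac Mk+\frac{M^2L}{k^2}\Big).$$

This resembles the Cover–Hart bound for the nearest-neighbor rule [15]: the error is a bounded multiple of the Bayes error, for any number of classes.

### B. The Main Result

**Theorem 2.** There are absolute constants $c_0,C>0$ such that the following hold for all $k\ge M\ge2$ and $\delta\in(0,1]$.

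(i) If $\ell(X)\le\delta$, every quantizer with at most $k$ cells and gap $\gamma$ satisfies
$$\mathrm{OL}(U)\le C\big(\delta\,\Phi+\sqrt{\delta\gamma}+\gamma\big).$$

(ii) There is a finitely supported model with $\ell(X)\le\delta$ and a unique Bayes rule in which **every** $k$-infomax quantizer satisfies
$$\mathrm{OL}(U)\ge c_0\,\delta\,\Phi .$$

Taking $\delta=1$, and using (11) below to absorb the first term of $\Phi$, gives the distribution-free law.

**Corollary 1.** For $k\ge M$, the worst-case operation loss of $k$-infomax quantizers over all $M$-class models is, up to absolute constants,
$$k^{-\frac{M+1}{M(M-1)}}.$$

Remarks on Theorem 2:

1. There are three regimes for the worst-case value of $\mathrm{OL}(U)/\delta$.

   | Number of cells | Order of $\mathrm{OL}(U)/\delta$ |
   |---|---|
   | $M\le k\le M\sqrt L$ | $M^2L/k^2$ |
   | $M\sqrt L\le k\le e^M\sqrt L$ | $1$ |
   | $k\ge e^M\sqrt L$ | $\kappa^{1/M}$ |

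   In particular, the size $M\sqrt L$ in Theorem 1 is necessary.

2. Corollary 1 measures how conservative infomax is. The Bayes decision uses $\log_2M$ bits. To guarantee a small operation loss $\epsilon$ over all models, infomax needs $\frac{M(M-1)}{M+1}\big(\log_2(1/\epsilon)\pm O(1)\big)$ bits, and this many suffice.

3. The rate is $k^{-3/2}$ for two classes and $k^{-2/3}$ for three. The bound (7) gives only $k^{-1}$ and $k^{-1/2}$.

4. The upper bounds cover randomized encoders $U=\eta(X,W)$, where $W$ is independent of $(X,Y)$. Appending $W$ to $X$ changes neither $\ell(X)$ nor $I_k$, since $I(U;Y)\le I(U;Y|W)\le I_k$.

5. The lower bounds also hold for models with densities. Spread each atom uniformly over its own translate of a cube, and let $W$ be the position in the cube. For an infomax $U$, both inequalities in the previous remark are equalities. So $I(W;Y|U)=0$, and $\ell(U)$ is an average of errors of infomax quantizers of the finite model.

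## V. On the Limits of the Constant-Factor Guarantee

Theorem 1 says nothing when the Bayes error is large. The next result determines when infomax must retain any accuracy at all.

**Theorem 3.** Let $0<\beta<1/2$ and $k\ge M$.

(i) If the Bayes accuracy $1-\ell(X)$ is at least $\frac12+\beta$, every $k$-infomax quantizer has accuracy at least $\beta e^{-8/\beta}$.

(ii) Let $b\ge2$ be an integer and $k\le e^{M/(12b^2)}$. There is a model with Bayes accuracy at least $\frac12-\beta$ in which every $k$-infomax quantizer has accuracy at most $1/(\beta\log b)$.

If $\log k=o(M)$, we may let $b\to\infty$ and then let $\beta\to0$ slowly. The Bayes error is then at most $1/2+o(1)$, while the infomax error tends to $1$. Taking $k=M^2$ shows that the factor $8$ in Theorem 1 cannot be replaced by a number below $2$.

## VI. Summary and Final Discussions

Infomax reaches the order of the Bayes error with nearly as few cells as there are classes. Reaching the Bayes error itself, to a small relative tolerance, can take exponentially many.

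These are worst-case results, with the optimum taken over all quantizers of a given size. They do not cover a restricted encoder family unless its gap is small. The best factor in Theorem 1 lies in $[2,8]$, and we have not determined it.

### A. Connections with Learning Algorithms

Suppose a $k$-valued encoder and a decoder $\hat q_u$ have cross-entropy within $\gamma$ of the best such pair. Then the encoder has gap at most $\gamma$, and $\mathbb E\,D(q_U\|\hat q_U)\le\gamma$.

Let $R$ be the extra error caused by predicting $\arg\max\hat q_U$ instead of $y_U$. Cells with positive extra error are misclassified at least half the time, so they have probability at most $2(\ell(U)+R)$. The argument for (2) and Cauchy–Schwarz give $R^2\le4\gamma(\ell(U)+R)$, so $R\le2\sqrt{\gamma\ell(U)}+4\gamma$. Theorem 2(i) therefore also bounds the excess error of the trained classifier.

### B. The Role of the Criterion

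The exponential cost is not shared by every criterion that seeks the full posterior. Let $n=\lfloor\log k/\log M\rfloor$. By Maurey's sampling argument [16], every $p$ is within squared Euclidean distance $1/n$ of an empirical distribution of $n$ labels. There are at most $M^n\le k$ of these.

A $k$-cell minimizer of the Gini loss $\mathbb E\|p_X-q_U\|_2^2$ thus has $\mathrm{OL}\le\sqrt{2/n}$, by (2). For a fixed small operation loss, the Gini criterion needs polynomially many cells in $M$, while the Shannon criterion needs exponentially many.

## VII. Proofs of the Main Results

### A. Proof of Theorem 1

*1) The case $k\ge2M$.* We build a competitor $V$ with at most $k+2M$ cells. Let
$$B=\{x:\ \tilde r(x)\ne y_{\eta(x)},\ a(x)\ge1/2\}.$$
Outside $B$, either the decision of $U$ is the Bayes decision or $a(x)<1/2$. In both cases,
$$1-p_x(y_{\eta(x)})\le2(1-a(x)).\tag{9}$$

*Points outside $B$.* Classify the cells with $s_u>0$ by the label $y_u$ and by the integer $j\ge0$ with $s_u\in(2^{-j-1},2^{-j}]$. Pair the cells within each class, leaving at most one unpaired. If $P$ pairs are formed, then
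$$\sum_us_u\le2P+2M.$$

A pair $u,u'$ with label $v$ and $s_u\le s_{u'}\le2s_u$ shares the codeword
$$c(v)=1-s_u,\qquad c(y)=\tfrac13\big(q_u(y)+q_{u'}(y)\big)\quad(y\ne v).$$
Its total mass is at most one. Every other cell keeps the codeword $q_u$. This uses at most $k-P$ codewords.

No probability is lost on the label $y_u$, and at most a factor $3$ is lost on any other label. By (9), $G(x)\ge-(1-a(x))\log9$ outside $B$.

*Points in $B$.* Apply Lemma 2 with $\mathcal S=\{(u,v):v\ne y_u\}$, $T=2$ and $\varepsilon=1/10$. This uses at most $M+\frac12\sum_us_u\le P+2M$ codewords. Here $q_u(v)\le1/2$ and $a=a(x)\ge1/2$, so (8) gives
$$G(x)\ge(2a-1)\log\frac{0.9}{q_u(v)}-(1-a)\log\frac{100}3\ \ge\ \log1.8-(1-a)\log108 .$$

*Conclusion.* We have $9\cdot1.8^2<108<1.8^8$. Using (9) outside $B$, both cases yield
$$G(x)\ge(\log1.8)\big[1-p_x(y_{\eta(x)})-8(1-a(x))\big].$$
By (4),
$$I(V;Y)-I(U;Y)\ge(\log1.8)\,[\ell(U)-8\ell(X)].$$
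Decoding each cell of $V$ by its associated label and using (9) shows that $\ell(V)\le2\delta$. Lemma 1 with $m=2M$ bounds the left side by $\gamma+C\delta(M/k+M^2L/k^2)$. Since $\log1.8>1/2$, the claim follows.

*2) An inequality for all $k\ge M$.* Fix an integer $T\ge1$ and $\varepsilon\in(0,1/2]$. For points with $a=a(x)\ge1/2$, use Lemma 2 with all pairs $(u,v)$. Since $q_u(v)\le1-s_u$ and $\log(1-\varepsilon)\ge-2\varepsilon$,
$$G(x)\ge(2a-1)\log\frac1{1-s_u}-2\varepsilon-(1-a)\log\frac{T+1}\varepsilon .$$
For the other points, split the cells into at most $\lceil k/T\rceil$ groups of size at most $T$. Give each group the codeword $T^{-1}\sum_uq_u$, summed over its cells. Then $G(x)\ge-\log T\ge-2(1-a)\log T$.

This competitor has at most $k+2k/T+1$ cells. While more than $k$ remain, merging the two lightest costs at most $2/k$. Its mutual information is therefore at most $I_k+4/T+2/k$. By (4),
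$$\mathbb E\Big[(2a(X)-1)_+\log\frac1{1-s_U}\Big]\le\gamma+\frac4T+\frac2k+2\varepsilon+2\ell(X)\log\frac{T+1}\varepsilon.\tag{10}$$

*3) The case $M\le k<2M$.* It suffices to show that $\ell(U)\le\gamma+C\delta L$.

If $\delta<1/k$, then $\log M\le L$. The argument for (6) gives $\ell(U)\le\gamma+2\delta L$.

If $\delta\ge1/k$, take $T=\lceil1/\delta\rceil$ and $\varepsilon=\delta/2$ in (10). The right side is at most $\gamma+C\delta L$. The left side is at least $\mathbb E[(2a(X)-1)s_U]\ge\ell(U)-2\delta$. ∎

### B. Proof of Theorem 2(i)

If $M^2L/k^2\ge1/4$ or $\gamma\ge\delta$, the claim follows from Theorem 1. Otherwise $k\ge2M$, and Theorem 1 gives $\ell(U)\le A\delta$ for an absolute constant $A$.

Points of small positive regret lie near a decision boundary, which has one dimension fewer than the simplex. The next lemma exploits this.

**Lemma 3.** Fix distinct labels $v,v'$ and $0<t\le1$. There is a set of at most $C^Mt^{2-M}$ probability vectors such that every $p$ with $p(v)=\max_yp(y)\le p(v')+2t$ satisfies $D(p\|c)\le t^2/4$ for some $c$ in the set.

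Let $E_t=\{x:t<\rho(x)\le2t\}$. For $x\in E_t$, put $v=\tilde r(x)$ and $v'=y_{\eta(x)}$. Send $x$ to a new cell $(v,v',c)$, with the codeword $c$ given by Lemma 3. All other points keep their cell and the codeword $q_u$.

The resulting quantizer $V$ has at most $k+C^Mt^{2-M}$ cells. Decoding the new cells by $v$ shows that $\ell(V)\le\ell(U)\le A\delta$.

On $E_t$, (2) gives $G(x)=D(p_x\|q_u)-D(p_x\|c)\ge t^2/4$. Elsewhere $G=0$. By (4) and Lemma 1, after absorbing powers of $M$ into the exponential constant,
$$\mathbb P(X\in E_t)\le\frac{4\gamma}{t^2}+\delta\Big(\frac{C_1\kappa^{1/M}}t\Big)^M$$
for an absolute constant $C_1$.

Set $r=C_1\kappa^{1/M}+\sqrt{\gamma/\delta}$. Since $M\ge2$, and $E_t$ is empty for $t>1$,
$$\mathbb P(X\in E_t)\le5\delta(r/t)^2\qquad\text{for all }t\ge r.$$
Also, $\rho(x)>0$ implies $p_x(y_{\eta(x)})\le1/2$, so $\mathbb P(\rho(X)>0)\le2\ell(U)\le2A\delta$. Summing over $t=2^jr$,
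$$\mathrm{OL}(U)\le2A\delta r+\sum_{j\ge0}2^{j+1}r\cdot5\delta\,4^{-j}=(2A+20)\,\delta r.\qquad∎$$

### C. Proof of Theorem 2(ii)

*1) Overview.* We describe finite models by their atoms $(w,p)$, and call $wp(y)$ the *mass* of the atom on label $y$. The *stake* of an atom is its largest mass minus its second largest. Giving an atom any label other than its Bayes label adds at least its stake to the operation loss.

The models have more atoms than there are cells, and every cheap merge harms the decision. We need two lemmas.

**Lemma 4.** Let a model have $k+m$ atoms, and let some $k$-cell quantizer have $\mathrm{IL}\le m\lambda$, where $\lambda>0$. Suppose that any two atoms with merge cost $J<4\lambda$ have different Bayes labels and both have stake at least $\theta$. Then every $k$-infomax quantizer has $\mathrm{OL}\ge m\theta/2$.

**Lemma 5.** Let $g\ge4$ and $\epsilon>0$. Suppose two atoms and a label $v$ satisfy
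$$w'\ge e^gw,\qquad w(1-p(v))\ge\epsilon/2,\qquad w'(1-p'(v))\le\epsilon.$$
Then $J\ge\epsilon g/5$.

Put $K=2000$ and $\xi=M^2L/k^2$. Note that $\kappa\le\max(1,\xi)$. So if $\xi\ge K$, then $\Phi\le2\xi$. In the opposite case,
$$\xi<K\quad\Longrightarrow\quad\Phi\le C\kappa^{1/M}.\tag{11}$$
Indeed, if $M\ge3$ or $k\le L$, then $\kappa\ge\xi/M^2$, and so $\kappa^{1/M}\ge\xi^{1/M}/3\ge\xi/(3K)$. If $M=2$ and $k>L$, then $\kappa^{1/2}=Lk^{-3/2}\ge\xi/4$.

*2) The case $\xi\ge K$.* Set
$$m=\lfloor M/2\rfloor,\quad n=\lceil k/m\rceil,\quad g=\frac{L-1}n,\quad\epsilon=\frac\delta k,\quad w_0=\frac{\epsilon g}{40}.$$
We have $n\le6k/M$ and $L\ge ML/k\ge K$. Hence $g\ge ML/(12k)>160$ and $w_0\ge4\epsilon$.

Form $m$ families of atoms, each using its own two labels $v,v'$. Family $i$ contains:

- an atom $(w_0,\mathbf e_{v'})$;
- for $j=0,\dots,n_i$, an atom of weight $w_0e^{jg}$, with mass $\epsilon$ on $v'$ and the rest on $v$.

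Choose $1\le n_i\le n-1$ with $\sum_in_i=k-m$. This is possible because $2m\le k\le mn$.

There are $k+m$ atoms, of total weight at most $2kw_0e^{(n-1)g}\le\delta e^{ng}=1$. Add the missing weight to label $v$ of the heaviest atom in the first family. The Bayes error is $k\epsilon=\delta$.

Call the $2m$ atoms of weight $w_0$ *light*. Merging the two light atoms of each family gives $k$ cells and $\mathrm{IL}\le m\lambda$, with $\lambda=2w_0=\epsilon g/20$.

Now take two atoms that are not both light. If they belong to one family, Lemma 5 gives $J\ge4\lambda$. Otherwise their posteriors have disjoint supports. With $w\le w'$ their weights,
$$J\ge w\log(1+w'/w)\ge w_0g\ge4\lambda,$$
because the middle expression increases in both weights.

The light atoms have distinct Bayes labels and stakes at least $w_0-2\epsilon\ge w_0/2$. Lemma 4 gives
$$\mathrm{OL}\ge mw_0/4\ge\delta\xi/5760.$$

*3) The case $\xi<K$.* We use three kinds of atoms. *Decoys* consume cells without affecting the decision. *Twins* lie on opposite sides of a decision boundary. One *anchor*, with posterior $\mathbf e_1$ and weight at least $1/4$, holds the remaining probability.

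*Decoys.* Set
$$\epsilon=\frac{e^{-11}\delta}k,\quad g=\max\Big(4,\frac L{2k}\Big),\quad n=\min(k,\lceil L/4\rceil),\quad N=\big\lceil(k/n)^{1/(M-1)}\big\rceil.$$
For each level $j\in\{1,\dots,n\}$ and each $(i_2,\dots,i_M)\in\{1,\dots,N\}^{M-1}$, define an atom of weight $\epsilon e^{jg}$. Its mass on each label $y\ge2$ is
$$\frac{\epsilon\,(1+i_y/N)}{2(M-1)},$$
and the rest is on label $1$.

This list has at least $k$ atoms. Each has mass between $\epsilon/2$ and $\epsilon$ outside label $1$, and has $p(1)\ge3/4$. Since $(n+1)g\le L+8$, each weight is at most $e^{-g}/(4k)$.

By Lemma 5, two decoys at different levels, or a decoy and the anchor, have $J\ge\epsilon g/5\ge\epsilon k\kappa/10$.

Two decoys can share a level only if $n<k$. In that case $L<4k$ and $N\le8(k/L)^{1/(M-1)}$, so $N^{-2}\ge k\kappa/256$. The two decoys differ in some coordinate, and the second bound in (3) gives $J\ge\epsilon/(32MN^2)$.

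Therefore all these merge costs, and all decoy weights, are at least
$$\lambda_0=c_1\delta\kappa/M$$
for an absolute constant $c_1>0$.

*Twins.* Let $t=c_2\kappa^{1/M}$. Since $\kappa\le K$, we can choose the absolute constant $c_2>0$ so that
$$t\le\frac1{112}\qquad\text{and}\qquad256\,(112c_2)^M\le\frac{c_1}M\ \text{ for all }M\ge2.\tag{12}$$
Let $\mathcal Z$ be a maximal $14t$-separated set, in the $\ell_1$ norm, in $\{z\in\mathbb R_+^{M-2}:\|z\|_1\le1/4\}$. Comparing volumes gives $|\mathcal Z|\ge(112t)^{2-M}$. For $M=2$, the set $\mathcal Z$ is a single point.

Put $m=\min(k-1,|\mathcal Z|)$ and $w=\delta/(4m)$. For each of $m$ points $z\in\mathcal Z$, take two atoms of weight $w$ with posteriors
$$(h_z+t,\ h_z-t,\ z)\quad\text{and}\quad(h_z-t,\ h_z+t,\ z),\qquad h_z=\frac{1-\|z\|_1}2\in\Big[\frac38,\frac12\Big].$$
These twins have Bayes labels $1$ and $2$, and both have stake $2wt$.

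*The model.* Take these $2m$ atoms, any $k-1-m$ decoys, and the anchor. The remaining weight for the anchor is at least $1-\delta/2-1/4\ge1/4$, as required. There are $k+m$ atoms, and $\ell(X)\le\delta/2+k\epsilon\le\delta$.

By (1), merging a pair of twins costs at most $4wt^2/h_z\le\lambda$, where $\lambda=11wt^2$. So some $k$-cell quantizer has $\mathrm{IL}\le m\lambda$. Every other pair of atoms has $J\ge4\lambda$:

- Two atoms from different twin pairs have $J\ge49wt^2\ge4\lambda$, by (3).
- A twin has $p(1)\le5/8$, so it is at $\ell_1$ distance at least $1/4$ from the anchor and from every decoy. With the anchor, (3) gives $J\ge w/64\ge4\lambda$.
- If decoys are present, then $m=|\mathcal Z|$. So $\lambda\le\delta(112t)^M\le\lambda_0/256$ by (12). Every pair involving a decoy therefore has $J\ge\min(w,\lambda_0)/64\ge4\lambda$.

Lemma 4 gives $\mathrm{OL}\ge mwt=c_2\delta\kappa^{1/M}/4$. Together with (11), this completes the proof. ∎

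### D. Proof of Theorem 3

*1) Part (i).* Take $T=1$, $\varepsilon=1/2$ and $\gamma=0$ in (10). The right side is at most $6+\log4<8$. So the event $\{1-s_U<e^{-8/\beta}\}$ contributes at most $\beta$ to $\mathbb E(2a(X)-1)_+$.

This expectation is at least $2\beta$, and its integrand is at most one. Hence $\mathbb P(1-s_U\ge e^{-8/\beta})\ge\beta$. The accuracy of $U$ is $\mathbb E[1-s_U]$, which proves (i).

*2) Part (ii).* The hypothesis implies $M\ge8b^2$. So $n=\lfloor M/b\rfloor-1$ satisfies $n\ge M/(2b)\ge4b$.

Two uniformly random words in $\{1,\dots,b\}^n$ agree in more than $2n/b$ places with probability at most $e^{-n/(3b)}\le k^{-2}$, by the Chernoff bound. Hence there are $k$ words $z_1,\dots,z_k$ that pairwise agree in at most $2n/b$ places.

Use $b$ main labels, together with $nb$ further labels indexed by $\{1,\dots,n\}\times\{1,\dots,b\}$. Let $X=(S,Z)$ be uniform on $\{1,\dots,k\}\times\{1,\dots,b\}$. With probability $\alpha=\frac12-\beta$, let $Y$ be the main label $Z$. Otherwise let $Y$ be uniform on
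$$\mathcal T_S=\{(i,z_S(i)):1\le i\le n\}.$$
The Bayes accuracy is at least $\alpha$. The $k$-cell quantizer $S$ has $\mathrm{IL}(S)=\alpha\log b$.

Let $U$ have at most $k$ cells. For a point $x$, let $f_x$ and $g_x$ be the fractions of its cell that share its value of $Z$ and of $S$, respectively. The cell posterior gives probability at most $(1-\alpha)(g_x+2/b)$ to $\mathcal T_S$. The log-sum inequality yields
$$\mathrm{IL}(U)\ge\alpha H(Z|U)+(1-\alpha)\,\mathbb E\log\frac1{g_X+2/b}.$$

Within each cell, $\sum_xf_xg_x\le1$. So $\mathbb E[f_Xg_X]\le k/(kb)=1/b$, and Jensen's inequality gives
$$\mathbb E\log\big[bf_X(g_X+2/b)\big]\le\log3.$$
Since $\mathbb E\log(bf_X)=I(Z;U)$ and $H(Z|U)=\log b-I(Z;U)$, we obtain
$$\mathrm{IL}(U)\ge\alpha\log b+2\beta\,I(Z;U)-\log3.$$

An infomax quantizer has $\mathrm{IL}(U)\le\mathrm{IL}(S)$, so $I(Z;U)\le(\log3)/(2\beta)$. By Fano's inequality, $Z$ can be guessed from $U$ with probability at most $(I(Z;U)+\log2)/\log b$. Every label that is not a main label has posterior at most $1/n$. Therefore
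$$1-\ell(U)\le\frac{\log6}{4\beta\log b}+\frac1n\le\frac1{\beta\log b}.\qquad∎$$

## Appendix A: Proof of Lemma 1

Suppose $V$ has $n>k$ cells, with weights $w_j$, posteriors $q_j$ and error rates $s_j$. For each of the two bounds below, we find two cells with the same most likely label whose merge cost satisfies it:
$$J\le CA\delta\Big(\frac1n+\frac{ML}{n^2}\Big),\qquad J\le CA\delta M^2\kappa(n).\tag{13}$$
Such a merge leaves $\ell(V)$ unchanged, and both bounds decrease in $n$. The lemma then follows after at most $m$ merges.

Put $\hat s_j=s_j+\delta\in[\delta,2]$ and $b=8A\delta/n$. Since $\sum_jw_j\hat s_j\le2A\delta$, at least $3n/4$ cells satisfy $w_j\hat s_j\le b$. We consider only these cells.

*First bound.* For each label, order its cells by $\hat s_j$. There are at least $3n/4-M\ge n/4$ consecutive pairs, and their log-ratios sum to at most $ML$. So some cells $i,j$ with a common label $v$ satisfy
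$$0\le\log(\hat s_j/\hat s_i)\le4ML/n.$$
Let $\theta=\hat s_i/(2\hat s_j)$ and $c=(1-\theta)q_i+\theta q_j$. Since $c(v)\ge q_j(v)$ and $c\ge\theta q_j$,
$$D(q_j\|c)\le s_j\log(1/\theta).$$
Since $c\ge q_i/2$ and $0\le q_i(v)-c(v)\le\theta s_j$,
$$D(q_i\|c)\le s_i\log2+2\theta s_j\le2\hat s_i.$$
Hence $J\le b(3+4ML/n)$.

*Second bound.* If $n\le4ML$, then $L/n^2\le4M\kappa(n)$, and the first bound implies the second.

Otherwise let $N=\lfloor(n/(4ML))^{1/(M-1)}\rfloor\ge1$. Classify each cell $j$ by:

- its label $v$;
- the power of two $\sigma$ with $\hat s_j\in(\sigma/2,\sigma]$, which takes at most $2L$ values;
- the subcube of side $\sqrt\sigma/N$ in $[0,\sqrt\sigma]^{M-1}$ that contains $\zeta_j=(\sqrt{q_j(y)})_{y\ne v}$.

There are at most $2MLN^{M-1}\le n/2$ classes. So two cells $i,j$ share a class, and $\|\zeta_i-\zeta_j\|_2^2\le M\sigma/N^2$.

Take $c=(q_i+q_j)/2$. We have $q_i(v),q_j(v)\ge1/M$ and $|q_i(v)-q_j(v)|\le2\|\zeta_i-\zeta_j\|_2$. By (1), both divergences from $q_i$ and $q_j$ to $c$ are at most
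$$\sum_y\frac{(q_i(y)-q_j(y))^2}{2(q_i(y)+q_j(y))}\le(1+M)\|\zeta_i-\zeta_j\|_2^2\le\frac{2M^2\sigma}{N^2}.$$
Since $w_i\sigma$ and $w_j\sigma$ are at most $2b$, we get $J\le8bM^2/N^2$. Finally, $N^{-2}\le256(L/n)^{2/(M-1)}$, which gives (13). ∎

## Appendix B: Proof of Lemma 2

Fix $v$ and run through the cells $u$ with $(u,v)\in\mathcal S$. Close a group as soon as its values $q_u(v)$ sum to at least $T$. Every group has sum at most $T+1$, and all but at most one have sum at least $T$. Summing over $v$ gives the stated count.

Give a group $\mathcal G$ the sub-probability vector
$$c=(1-\varepsilon)\,\mathbf e_v+\frac\varepsilon{T+1}\sum_{u\in\mathcal G}q_u(v)\,q_u .$$
For $u\in\mathcal G$, we have $c(v)\ge1-\varepsilon$ and $c(y)\ge\varepsilon q_u(v)q_u(y)/(T+1)$. Using the first bound at $v$ and the second at every other label gives (8). ∎

## Appendix C: Proof of Lemma 3

Let $h=t/(4\sqrt M)$, $n_y=\lceil\sqrt{p(y)}/h\rceil$ and $\bar c(y)=h^2n_y^2\ge p(y)$. Let $c$ be the normalization of $\bar c$. Applying $\log x\le x-1$ twice, with sums over the support of $p$,
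$$D(p\|c)\le\sum_y\Big[p\log\frac p{\bar c}+\bar c-p\Big]\le\sum_y\frac{(\bar c-p)^2}{\bar c}\le4Mh^2=\frac{t^2}4 .$$

It remains to count the possible vectors $(n_y)$. Since $\sum_yn_y\le5M/t$, the $M-2$ entries outside $\{v,v'\}$ have at most
$$\frac{(6M/t)^{M-2}}{(M-2)!}\le e^M(6/t)^{M-2}$$
joint values. Fix them.

We have $\sum_y(\bar c(y)-p(y))\le2h\sqrt M+Mh^2\le t$. So $p(v)+p(v')$ is confined to an interval of length $t$, and $p(v)$ to an interval of length $2t$.

Since $p(v)\ge1/M$, the value $\sqrt{p(v)}$ is confined to an interval of length $t\sqrt M=4Mh$. For the same reason, $0\le\sqrt{p(v)}-\sqrt{p(v')}\le2t\sqrt M=8Mh$. Hence $(n_v,n_{v'})$ takes at most $(8M+2)^2$ values. ∎

## Appendix D: Proofs of Lemmas 4 and 5

*Lemma 4.* An infomax quantizer has $\sum_xw_xD(p_x\|q_{\eta(x)})\le m\lambda$. Discard the atoms whose term is at least $2\lambda$. At most $m/2$ are discarded, so at least $k+m/2$ remain.

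Two remaining atoms in one cell have $J<4\lambda$. Hence a cell with $j\ge2$ remaining atoms contains $j$ different Bayes labels, and contributes at least $(j-1)\theta$ to the operation loss. Summing over at most $k$ cells gives $m\theta/2$. ∎

*Lemma 5.* Let $s=1-p(v)$. Let $\bar p$ be the merged posterior and $\bar s=1-\bar p(v)$. Then
$$\bar s\le\frac{ws+\epsilon}{w'}\le3e^{-g}s.$$
By data processing and $(1-s)\log(1-s)\ge-s$,
$$J\ge wD(p\|\bar p)\ge ws\Big(\log\frac s{\bar s}-1\Big)\ge\frac\epsilon2(g-\log3-1)\ge\frac{\epsilon g}5.\qquad∎$$
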